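# Error estimates by quadratic growth for the mixed variational discretization of nondegenerate one-dimensional BV control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herberg and Hinze derived error estimates of order $h$ for an elliptic control problem with BV controls on an interval, discretized variationally with lowest order Raviart–Thomas elements. They assume that the optimal adjoint state has finitely many roots, all simple. We give a short, self-contained proof. The control error follows directly from quadratic growth of the cost functional, with no information on the discrete jumps, and the other estimates are consequences. The proof covers all sufficiently fine partitions and bounded desired states, and it needs simple roots only where the multiplier attains its bound. One statement has to be corrected: an example shows that a jump can split between two adjacent nodes, and the two discrete heights must then be added.

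## 1 Problem formulation

Let $\Omega=(0,1)$ and $\alpha>0$. This note concerns the problem

$$\min_{u\in BV(\Omega)} J(u):=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\alpha\|u'\|_{\mathcal M},\tag{$P$}$$

in which $\|u'\|_{\mathcal M}=|u'|(\Omega)$ and the state $y$ is determined by

$$-(ay')'+dy=u\ \text{ in }\Omega,\qquad y(0)=y(1)=0.\tag{1}$$

Throughout, $a\in W^{1,\infty}(\Omega)$ with $a\ge a_0>0$, and $d,y_d\in L^\infty(\Omega)$ with $d\geq0$.

Herberg and Hinze [10] replace (1) by its lowest order mixed approximation and leave the control undiscretized. Their main result, [10, Theorem 20 and Lemma 21], consists of nine estimates of order $h$. These concern the control and its derivative, the state, the adjoint state and its flux, the multiplier, and the constant part, jump positions and jump heights of the control. The adjoint state is assumed to have finitely many roots, all simple, and the proof uses $y_d\in W^{1,\infty}(\Omega)$.

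That proof starts from maximum norm estimates for mixed methods and first obtains the order $h^{1/2}$. It then identifies the discrete jumps and estimates positions, heights and constant part by three separate arguments. Finally it inserts these bounds into the state estimate to improve the order.

We begin with the control instead. If $\bar u$ and $\bar u_h$ are continuous and discrete optimal controls and $\delta=\|\bar u-\bar u_h\|_{L^1(\Omega)}$, we show

$$\delta^2\le C\big(J(\bar u_h)-J(\bar u)\big)\le Ch(1+\delta)\delta .$$

The first inequality is a growth property of $J$ and uses the simple roots. The second compares the continuous and discrete cost functionals. Together they give $\delta\le Ch$ for small $h$. The growth property controls the heights and the constant part at the same time, so no preliminary rate is needed. The one finite element estimate that we use is proved directly.

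The outcome is Theorem 6. It contains seven of the nine estimates as stated in [10]. The two on the jumps are formulated there with one node per jump, on the basis of [10, Lemma 18]. That lemma and the one-node height estimate are false in general. We prove these two estimates in a form that allows two adjacent nodes and agrees with [10] whenever the conclusion of that lemma holds.

Our ingredients have the following sources. Problem $(P)$, its optimality system and the structural assumption were studied by Hafemeyer, Mannel, Neitzel and Vexler [9], and variational discretization is due to Hinze [11]. Collecting the mass of a measure at the extrema of a nondegenerate dual variable is a familiar device in sparse recovery [4, 8]. Closest to our Lemma 5 are the work of Trautmann and Walter [13], who obtain $L^1$ rates for an algorithm in $BV$ from such a condition, and that of Wachsmuth and Walter [14], who characterize quadratic growth for problems with measures. Lemma 5 is an elementary instance of this principle.

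The stability of minimizers with quadratic growth under Lipschitz perturbations is classical [3, Proposition 4.32], and $L^1$ growth is used in the numerical analysis of bang-bang controls in [5, 12]. Relations between mixed and modified primal methods, of which Lemma 2 is a simple case, go back to [1, 2]. None of these works is needed as an input to the proof of Theorem 6.

Section 2 provides the optimality system. Section 3 introduces the discretization and proves the error estimates. Section 4 presents the example with a split jump.

## 2 Continuous optimality system

We write $\|\cdot\|_s$ for the norm of $L^s(\Omega)$ and $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$. Constants $C$ may depend on the data, but not on the partition or on the choice of a discrete solution. Every $u\in BV(\Omega)$ satisfies

$$u=u(0_+)+\int_\Omega 1_{(t,1)}\,du'(t)\quad\text{a.e.},\qquad \|u\|_\infty\le\|u\|_1+\|u'\|_{\mathcal M}.\tag{2}$$

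The mixed form of (1) with right-hand side $f\in L^2(\Omega)$ asks for $(z,y)\in H^1(\Omega)\times L^2(\Omega)$ with

$$(z/a,v)+(v',y)=0,\qquad (-z'+dy,w)=(f,w)\tag{3}$$

for all $(v,w)\in H^1(\Omega)\times L^2(\Omega)$. The first equation says that $y\in H_0^1(\Omega)$ and $z=ay'$, so $y$ is the usual weak solution. We write $y=Sf$ and $z=z(f)$. The operator $S$ is self-adjoint and injective on $L^2(\Omega)$.

Testing with $y$ gives $\|y\|_\infty\le\|y'\|_2\le\|f\|_1/a_0$. Since $z'=dy-f$, it follows that $\|z\|_{W^{1,1}}\le C\|f\|_1$. Hence

$$Sf\in C^1[0,1],\qquad\|Sf\|_{W^{1,\infty}}\le C\|f\|_1.\tag{4}$$

We state the optimality conditions of [9, Theorem 2.3] for a general operator, so that they also cover the discrete problem.

**Theorem 1.** *Let $T$ be a self-adjoint operator on $L^2(\Omega)$ with $T1\ne0$ and $\|Tf\|_2\le C_T\|f\|_1$. Then*

$$J_T(u):=\tfrac12\|Tu-y_d\|_2^2+\alpha\|u'\|_{\mathcal M}$$

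*has a minimizer in $BV(\Omega)$. For $v\in BV(\Omega)$ put $p=T(Tv-y_d)$ and $\Phi(x)=\int_0^xp$. Then $v$ is a minimizer if and only if*

$$\Phi(1)=0,\qquad\|\Phi\|_\infty\le\alpha,\qquad\int_\Omega\Phi\,dv'=\alpha\|v'\|_{\mathcal M}.\tag{5}$$

*In this case $\operatorname{supp}v'\subset\{|\Phi|=\alpha\}$, and for all $u\in BV(\Omega)$*

$$J_T(u)-J_T(v)\ge\tfrac12\|T(u-v)\|_2^2+\int_\Omega(\alpha-|\Phi|)\,d|u'|.\tag{6}$$

*Proof.* By (2) we have $|u(0_+)|\,\|T1\|_2\le\|Tu\|_2+C_T\|u'\|_{\mathcal M}$, and so

$$\|u\|_\infty\le C_T'\big(\|Tu\|_2+\|u'\|_{\mathcal M}\big).\tag{7}$$

A minimizing sequence is therefore bounded in $BV(\Omega)$ and has a subsequence converging in $L^1(\Omega)$. By lower semicontinuity the limit is a minimizer.

Expanding the square gives

$$J_T(u)-J_T(v)=\tfrac12\|T(u-v)\|_2^2+(p,u-v)+\alpha\|u'\|_{\mathcal M}-\alpha\|v'\|_{\mathcal M}.$$

Let $v$ be a minimizer. Insert $u=v+s$, $u=v+s1_{(0,x)}$ and $u=(1+s)v$, divide by $|s|$, and let $s\to0$ from both sides. This yields $\Phi(1)=0$, $|\Phi(x)|\le\alpha$ and $-(p,v)=\alpha\|v'\|_{\mathcal M}$. Whenever $\Phi(1)=0$, formula (2) gives $(p,u)=-\int\Phi\,du'$ for all $u\in BV(\Omega)$. Thus (5) holds.

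Conversely, under (5) the last three terms of the expansion add up to $\alpha\|u'\|_{\mathcal M}-\int\Phi\,du'$. This proves (6), and with it the optimality of $v$. The choice $u=v$ in (6) gives the inclusion for the support. ∎

For $T=S$ we obtain a solution $\bar u$ of $(P)$. It is unique because $S$ is injective, which makes $J$ strictly convex. We set

$$\bar y=S\bar u,\quad\bar z=a\bar y',\quad\bar p=S(\bar y-y_d),\quad\bar q=a\bar p',\quad\bar\Phi(x)=\int_0^x\bar p .$$

By (4), $\bar\Phi\in C^2[0,1]$.

## 3 Variational discretization

Take any partition $0=x_0<\dots<x_N=1$ with maximal cell length $h$. Let $P_0$ be the space of piecewise constant functions and $P_1$ the space of continuous piecewise linear functions. Taking cell averages defines the $L^2$-orthogonal projection $\Upsilon_h$ onto $P_0$. It increases no $L^s$-norm, and $\|y-\Upsilon_hy\|_\infty\le h\|y'\|_\infty$ for Lipschitz functions $y$.

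For $g\in L^2(\Omega)$, the Raviart–Thomas scheme asks for $(z_h,y_h)\in P_1\times P_0$ with

$$(z_h/a,v_h)+(v_h',y_h)=0,\qquad(-z_h'+dy_h,w_h)=(g,w_h)\tag{8}$$

for all $(v_h,w_h)\in P_1\times P_0$. In one dimension this is just the differential equation (1) with averaged lower order terms, and that observation gives the estimate we need.

**Lemma 2.** *Problem (8) has a unique solution $(z_h,y_h)=:(z_h(g),S_hg)$. It equals $(a\eta',\Upsilon_h\eta)$, where $\eta\in H_0^1(\Omega)$ solves*

$$-(a\eta')'+\Upsilon_h(d\,\Upsilon_h\eta)=\Upsilon_hg.\tag{9}$$

*The operator $S_h=S_h\Upsilon_h$ is self-adjoint, and it is injective on $P_0$. For $f\in L^\infty(\Omega)$ and $g\in L^2(\Omega)$,*

$$\|Sf-S_hg\|_\infty+\|z(f)-z_h(g)\|_\infty\le C\big(h\|f\|_\infty+\|f-g\|_1\big).\tag{10}$$

*Proof.* Given a solution of (8), put $\eta(x)=\int_0^xz_h/a$. The choice $v_h=1$ gives $\eta(1)=0$. After an integration by parts, the first equation reads $(v_h',y_h-\eta)=0$ for all $v_h\in P_1$, which means $y_h=\Upsilon_h\eta$. The second equation is then (9). Conversely, (9) implies $a\eta'\in P_1$, and the steps can be reversed.

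The bilinear form of (9) is

$$B_h(\eta,\varphi)=(a\eta',\varphi')+(d\,\Upsilon_h\eta,\Upsilon_h\varphi).$$

It is symmetric and satisfies $B_h(\eta,\eta)\ge a_0\|\eta'\|_2^2$. So (9) has a unique solution $\eta_g$, and $(f,S_hg)=B_h(\eta_f,\eta_g)$. This identity shows that $S_h$ is self-adjoint. It also shows that $S_hg=0$ forces $\eta_g=0$, and hence $\Upsilon_hg=0$.

Now let $y=Sf$ and $e=y-\eta_g$. Subtracting the equations gives $-(ae')'+\Upsilon_h(d\,\Upsilon_he)=F'$, where $F(0)=0$ and

$$F'=(I-\Upsilon_h)(f-dy)+\Upsilon_h(f-g)-\Upsilon_h\big(d(y-\Upsilon_hy)\big).$$

The first term has mean zero on each cell, so its primitive is bounded by $2h\|f-dy\|_\infty$. Estimating the other two terms in $L^1(\Omega)$ and using (4), we get

$$\|F\|_\infty\le C\big(h\|f\|_\infty+\|f-g\|_1\big).$$

Testing with $e$ gives $\|e\|_\infty\le\|e'\|_2\le\|F\|_\infty/a_0$. Since $(ae'+F)'=\Upsilon_h(d\,\Upsilon_he)$, the function $ae'+F$ is bounded by $C\|F\|_\infty$ in $H^1(\Omega)$, and hence in $L^\infty(\Omega)$. Now (10) follows from

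$$z(f)-z_h(g)=ae',\qquad Sf-S_hg=(y-\Upsilon_hy)+\Upsilon_he.\qquad∎$$

The variational discretization of $(P)$ is

$$\min_{u\in BV(\Omega)}J_h(u):=\tfrac12\|S_hu-y_d\|_2^2+\alpha\|u'\|_{\mathcal M}.\tag{$P_{\rm vd}$}$$

By Lemma 2, with $f=0$ in (10), Theorem 1 applies to $T=S_h$. In particular, $(P_{\rm vd})$ has a solution.

Each function $\Upsilon_h1_{(t,1)}$ is monotone with values in $[0,1]$. Hence (2) gives $\|(\Upsilon_hu)'\|_{\mathcal M}\le\|u'\|_{\mathcal M}$, and so $J_h(\Upsilon_hu)\le J_h(u)$. As $J_h$ is strictly convex on $P_0$, exactly one solution lies in $P_0$. This is the control estimated in [10].

From now on $\bar u_h$ denotes *any* solution of $(P_{\rm vd})$, and

$$\bar y_h=S_h\bar u_h,\quad\bar z_h=z_h(\bar u_h),\quad\bar p_h=S_h(\bar y_h-y_d),\quad\bar q_h=z_h(\bar y_h-y_d),\quad\bar\Phi_h(x)=\int_0^x\bar p_h .$$

### 3.1 Error estimates

We first show that $\bar u_h$ is nearly optimal for $(P)$. This needs no structural assumption.

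**Lemma 3.** *We have $\|\bar u_h'\|_{\mathcal M}\le C$ and, with $\delta:=\|\bar u-\bar u_h\|_1$,*

$$J(\bar u_h)-J(\bar u)\le Ch(1+\delta)\delta.$$

*Proof.* The first bound follows from $\alpha\|\bar u_h'\|_{\mathcal M}\le J_h(0)=\frac12\|y_d\|_2^2$. By (2), the midpoint $w=\frac12(\bar u+\bar u_h)$ then satisfies $\|w\|_\infty\le C(1+\delta)$. Since $J_h(\bar u_h)\le J_h(\bar u)$,

$$\begin{aligned}J(\bar u_h)-J(\bar u)&\le\big[J(\bar u_h)-J(\bar u)\big]-\big[J_h(\bar u_h)-J_h(\bar u)\big]\\&=\big(S(Sw-y_d)-S_h(S_hw-y_d),\ \bar u_h-\bar u\big).\end{aligned}$$

Here the seminorms have cancelled, and we have factored the two differences of squares. Applying (10) twice, we bound the first factor in $L^\infty(\Omega)$ by

$$C\big(h\|Sw-y_d\|_\infty+\|Sw-S_hw\|_1\big)\le Ch\big(1+\|w\|_\infty\big)\le Ch(1+\delta).\qquad∎$$

For a matching lower bound we need the following condition.

**Assumption 4.** *There are points $\hat x_1<\dots<\hat x_m$ in $\Omega$, with $m\ge0$, such that $\bar p(\hat x_i)=0$ and $\bar p'(\hat x_i)\ne0$ for each $i$, and $|\bar\Phi|<\alpha$ at all other points.*

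A point with $|\bar\Phi|=\alpha$ is an interior extremum of $\bar\Phi$ and thus a root of $\bar p$. Hence the hypothesis of [10, Assumption 17], that $\bar p$ has finitely many roots in $\Omega$ and all are simple, implies Assumption 4 with the $\hat x_i$ being all these roots.

Let $V$ be the space of step functions $v=b+\sum_{i=1}^mc^i1_{(\hat x_i,1)}$, with the norm $|v|_V=|b|+\sum_i|c^i|$. By Theorem 1,

$$\bar u=\bar a+\sum_{i=1}^m\bar c^{\,i}1_{(\hat x_i,1)}\in V,$$

where some $\bar c^{\,i}$ may vanish. Let $\nu(t)$ be the point $\hat x_i$ nearest to $t$, the left one in case of a tie. If $m=0$, put $\nu\equiv1$. For $u\in BV(\Omega)$ we move each step in (2) from $t$ to $\nu(t)$:

$$Ru:=u(0_+)+\int_\Omega1_{(\nu(t),1)}\,du'(t)=u(0_+)+\sum_{i=1}^mu'\big(\{\nu=\hat x_i\}\big)\,1_{(\hat x_i,1)}\in V.\tag{11}$$

**Lemma 5.** *Under Assumption 4, every $u\in BV(\Omega)$ satisfies*

$$\|u-\bar u\|_1^2+|Ru-\bar u|_V^2\le C\big(1+\|u'\|_{\mathcal M}\big)\big(J(u)-J(\bar u)\big).$$

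*Proof.* We have $|t-\nu(t)|^2\le C(\alpha-|\bar\Phi(t)|)$ on $[0,1]$. Near a point with $|\bar\Phi|=\alpha$ this is Taylor's formula, because $\bar\Phi'=0\ne\bar\Phi''$ at that point. Away from these finitely many points, $\alpha-|\bar\Phi|$ has a positive minimum.

By (2), (11), the Cauchy–Schwarz inequality and (6),

$$\|u-Ru\|_1^2\le\Big(\int_\Omega|t-\nu(t)|\,d|u'|(t)\Big)^2\le C\|u'\|_{\mathcal M}\big(J(u)-J(\bar u)\big).$$

Since $S$ is injective and $V$ is finite-dimensional, the norms $|v|_V$ and $\|Sv\|_2$ are equivalent on $V$. With (4) and (6) this gives

$$|Ru-\bar u|_V\le C\big(\|S(Ru-u)\|_2+\|S(u-\bar u)\|_2\big)\le C\|u-Ru\|_1+C\big(J(u)-J(\bar u)\big)^{1/2}.$$

Finally, $\|u-\bar u\|_1\le\|u-Ru\|_1+|Ru-\bar u|_V$. ∎

To describe the discrete jumps, fix $r,\gamma>0$ such that the intervals $[\hat x_i-2r,\hat x_i+2r]$ are disjoint subsets of $\Omega$ on which $|\bar p'|\ge\gamma$. Put $U_i=(\hat x_i-r,\hat x_i+r)$ and

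$$X_i:=\{x\in U_i:\ \bar p_h(x_-)\,\bar p_h(x_+)\le0\},\qquad\bar c_h^{\,i}:=\bar u_h'(X_i),\qquad\bar a_h:=\bar u_h(0_+).$$

Thus $X_i$ is the set on which $\bar p_h$ passes through zero near $\hat x_i$.

**Theorem 6.** *Let Assumption 4 hold. There are $C,h_0>0$ such that the following holds for every partition with $h\le h_0$ and every solution $\bar u_h$ of $(P_{\rm vd})$.*

*(a) The control, the states, the fluxes and the multiplier satisfy*

$$\|\bar u-\bar u_h\|_1+\|\bar y-\bar y_h\|_\infty+\|\bar z-\bar z_h\|_\infty+\|\bar p-\bar p_h\|_\infty+\|\bar q-\bar q_h\|_\infty+\|\bar\Phi-\bar\Phi_h\|_\infty\le Ch.$$

*(b) We have $\operatorname{supp}\bar u_h'\subset\bigcup_iX_i$, and $|x-\hat x_i|\le Ch$ for all $x\in X_i$. Each $X_i$ is either a single node or the closure of a single cell on which $\bar p_h=0$.*

*(c) The coefficients and the derivative of the control satisfy*

$$|\bar a-\bar a_h|+\sum_{i=1}^m|\bar c^{\,i}-\bar c_h^{\,i}|+\|\bar u'-\bar u_h'\|_{(W^{1,\infty}(\Omega))'}\le Ch.$$

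*Proof.* (a) Lemmas 3 and 5 give

$$\delta^2+|R\bar u_h-\bar u|_V^2\le Ch(1+\delta)\delta.$$

Once $Ch\le\frac12$, the term $Ch\delta^2$ can be absorbed on the left, and we obtain

$$\|\bar u-\bar u_h\|_1+|R\bar u_h-\bar u|_V\le Ch.\tag{12}$$

Now apply (10), first with $(f,g)=(\bar u,\bar u_h)$ and then with $(f,g)=(\bar y-y_d,\bar y_h-y_d)$. The bound for $\bar\Phi-\bar\Phi_h$ follows by integration.

(b) On the compact set $[0,1]\setminus\bigcup_iU_i$ we have $|\bar\Phi|<\alpha$. By (a), the same holds for $\bar\Phi_h$ when $h$ is small. By Theorem 1, each point of $\operatorname{supp}\bar u_h'$ is therefore an extremum of $\bar\Phi_h$ in some $U_i$, and so it belongs to $X_i$.

For $x\in X_i$, zero lies between $\bar p_h(x_-)$ and $\bar p_h(x_+)$, and both values are within $Ch$ of $\bar p(x)$. Hence $\gamma|x-\hat x_i|\le|\bar p(x)|\le Ch$.

As in [10], the shape of $X_i$ is read off from the sign of the flux. By Lemma 2, $\bar p_h=\Upsilon_h\eta$ with $\eta'=\bar q_h/a$, so (a) gives $\|\eta'-\bar p'\|_\infty\le Ch$. For small $h$, the function $\eta$ is thus strictly monotone on $[\hat x_i-2r,\hat x_i+2r]$, and the values of $\bar p_h$ on the cells meeting $U_i$ form a strictly monotone sequence. Its first and last terms are within $Ch$ of $\bar p(\hat x_i-r)$ and $\bar p(\hat x_i+r)$, so they have opposite signs. The sequence therefore either skips zero at exactly one node or equals zero on exactly one inner cell.

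(c) Since $\nu=\hat x_i$ on $U_i$, part (b) and (11) give $R\bar u_h=\bar a_h+\sum_i\bar c_h^{\,i}1_{(\hat x_i,1)}$. The bound for the coefficients is thus contained in (12). For $\|\varphi\|_{W^{1,\infty}}\le1$ we conclude from (b) that

$$\int_\Omega\varphi\,d(\bar u_h'-\bar u')=\sum_{i=1}^m\int_{X_i}\big(\varphi-\varphi(\hat x_i)\big)\,d\bar u_h'+\sum_{i=1}^m\varphi(\hat x_i)\big(\bar c_h^{\,i}-\bar c^{\,i}\big)\le Ch\|\bar u_h'\|_{\mathcal M}+Ch.$$

The bound on $\|\bar u_h'\|_{\mathcal M}$ from Lemma 3 completes the proof. ∎

Suppose that $\bar p_h$ vanishes on no cell, which is [10, Assumption 9]. Then each $X_i$ is a node $x_{j(i)}$, and

$$\bar u_h=\bar a_h+\sum_{i=1}^m\bar c_h^{\,i}1_{(x_{j(i)},1)}.$$

In this case Theorem 6 gives all nine estimates of [10, Lemma 21] in their original form. If instead $X_i$ is a cell and $\bar u_h\in P_0$, then $\bar c_h^{\,i}$ is the sum of the jumps at its two endpoints.

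**Remark 7.** The estimates of [10] that need no structural assumption also follow, now for $y_d\in L^\infty(\Omega)$. By (6) and Lemma 3,

$$\|S(\bar u-\bar u_h)\|_2^2\le Ch(1+\delta)\delta.$$

Together with (7) for $T=S$, this gives $\delta^2\le C+Ch(1+\delta)\delta$. So $\delta$ and $\|\bar u_h\|_\infty$ are bounded for small $h$, and (10) yields

$$\|\bar y-\bar y_h\|_2^2\le C(h^2+h\delta),\qquad\|\bar p-\bar p_h\|_\infty+\|\bar q-\bar q_h\|_\infty\le C\big(h+\|\bar y-\bar y_h\|_2\big).$$

These are the bounds of [10, Theorems 12 and 14].

**Remark 8.** The proof of Lemma 3 uses only that $S_h$ is self-adjoint and satisfies the bound for $\|Sf-S_hg\|_\infty$ in (10). Let $S_h$ instead be the Galerkin solution operator for continuous piecewise linear states. It is self-adjoint, and testing gives $\|S_hf\|_\infty\le\|f\|_1/a_0$. Moreover, $\|Sf-S_hf\|_\infty\le Ch^2\|f\|_\infty$ for small $h$ by [9, Lemma 3.2]. Lemma 3 then holds with $h^2$ in place of $h$. Under Assumption 4, the argument for (12) therefore also recovers the estimate $\|\bar u-\bar u_h\|_1\le Ch^2$ of [9] for that variational discretization.

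## 4 An example with a split jump

We show that the second alternative in Theorem 6(b) occurs. As in [9], the data are constructed from a prescribed multiplier. Let $a=1$, $d=0$ and

$$\bar u=-\tfrac12+1_{(1/2,1)},\qquad\bar\Phi(x)=\alpha\sin^2(\pi x),\qquad\bar p(x)=\alpha\pi\sin(2\pi x),\qquad y_d=S\bar u+\bar p''.$$

Then $S(S\bar u-y_d)=\bar p=\bar\Phi'$ and (5) holds, so $\bar u$ solves $(P)$. The only root of $\bar p$ in $\Omega$ is $\hat x_1=\frac12$. It is simple, and $y_d\in W^{2,\infty}(\Omega)$. All hypotheses of [10] are thus satisfied, and $\bar c^{\,1}=1$.

Take a uniform partition with an odd number of cells, and let $\bar u_h$ be the solution in $P_0$. The reflection $(\sigma f)(x)=-f(1-x)$ commutes with $S$ and $\Upsilon_h$, and by (9) also with $S_h$. It fixes $y_d$, so $J_h\circ\sigma=J_h$. Uniqueness in $P_0$ gives $\sigma\bar u_h=\bar u_h$, and then $\sigma\bar p_h=\bar p_h$.

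Both $\bar u_h$ and $\bar p_h$ therefore vanish on the middle cell, however fine the partition is. This contradicts [10, Lemma 18], which asserts that $\bar p_h$ vanishes nowhere for small $h$. The argument given there excludes two adjacent cells with $\bar p_h=0$, but not a single one.

For small $h$, Theorem 6 shows that $X_1$ is the closure of the middle cell. By symmetry, $\bar u_h$ has two equal jumps at $\frac12\pm\frac h2$, each of height

$$\tfrac12\bar c_h^{\,1}=\tfrac12+O(h),$$

and it has no others. No single discrete jump height converges to $\bar c^{\,1}=1$, so the heights must be added as in Theorem 6(c). A similar splitting is known in sparse deconvolution on fine grids [6, 7].

Finally, the middle cell alone contributes $h/2$ to $\|\bar u-\bar u_h\|_1$. The order of the control estimate in Theorem 6(a) therefore cannot be improved.
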